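\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}

\title{Sharp moment order and minimax rates\\ for mixtures of binary regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $K\ge2$ binary regressions with $d$ Gaussian covariates, one of which has an effect of known sign. We assume no linear independence, no separation and no lower bound on the weights.
For the probit link, we prove that the cross moments up to order $4K-3$ identify the model, that order $4K-4$ does not suffice, and that the minimax rate for the mixing distribution is $(d/n)^{1/4}+n^{-1/(8K-4)}$. A least squares moment estimator attains this rate, in polynomial time for fixed $K$.
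For the logit link the rate in fixed dimension is $n^{-1/(4K-2)}$, so the probit link needs the square of the sample size. When $d$ grows, terms with fractional powers of $d$ enter the logit rate. Our upper and lower bounds differ only by the replacement of $K$ with $K-1$ in these terms.
\end{abstract}

\section{Introduction}

Logit and probit regressions are the standard models for a binary output, and they are usually regarded as interchangeable. When the individuals come from several unobserved populations, one fits a mixture of such regressions. Let $X\in\R^d$ be the covariates and $Y\in\{0,1\}$ the output. Let $g$ be the probit link $\Phi$ or the logit link $z\mapsto e^z/(1+e^z)$. The model is
\begin{equation}\label{model}
P_G(Y=1\mid X=x)=F_G(x):=\sum_{k=1}^K\omega_k\,g(\langle\beta_k,x\rangle+b_k),
\qquad G=\sum_{k=1}^K\omega_k\delta_{(\beta_k,b_k)},
\end{equation}
where the probability measure $G$ is unknown.

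For Gaussian covariates, spectral methods recover the span of the $\beta_k$'s \cite{SIM} and tensor methods recover their directions \cite{SJA}. Auder, Gassiat and Loum \cite{AGL} went on to the norms, the intercepts and the weights. They identify them from the cross moments of order at most $3$, for the probit link and, when the parameters are small, for other links. They also prove that a least squares moment estimator is asymptotically normal. All this requires linearly independent $\beta_k$'s, and it concerns a fixed $G$ in fixed dimension.

Later work weakens the independence assumption. Mixtures of linear classifiers are learned under a separation condition in \cite{CDV}. Rates under strong identifiability, with constants depending on $G$, are given in \cite{DDN}. In \cite{LZB}, finite logit mixtures with dependent vectors are identified from the whole regression function, with a stability bound around a given $G$. These works leave two basic questions open. How many cross moments identify an arbitrary mixture? And how many observations are needed to estimate it?

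Our first main result answers the first question for the probit link. The exact order is $4K-3$, in every dimension, see Theorem \ref{thm:order}. Theorem \ref{thm:stable} makes the identification quantitative, with the optimal exponent.

Our second main result answers the second question for the probit link. The minimax rate in Wasserstein distance is
\[
(d/n)^{1/4}+n^{-1/(8K-4)},
\]
and it is attained by a projection followed by a least squares moment fit, see Theorem \ref{thm:probit}.

Our third result, Theorem \ref{thm:logit}, shows that the logit link behaves differently. In fixed dimension its rate is $n^{-1/(4K-2)}$, the usual rate for strongly identifiable mixtures \cite{HK,WY}. By analogy with Gaussian location mixtures \cite{DWYZ}, one would expect $(d/n)^{1/4}+n^{-1/(4K-2)}$ in general. We show that this is true for $K=2$ and false for every $K\geq5$. For $K\geq3$ and intermediate dimensions our logit bounds do not match exactly.

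The proofs rest on an analysis of sums of Gaussian functions with unequal variances. Kalai, Moitra and Valiant \cite{KMV,MV} counted the zeros of such sums, Hardt and Price \cite{HP} found the optimal rate for two components, and Ho and Nguyen \cite{HN} showed how the heat equation slows down pointwise rates. We combine the zero count with the trees of clusters used by Heinrich and Kahn \cite{HK}, and obtain sharp exponents for all $K$.

Section \ref{sec:other} treats distinct directions and records a consequence for normal mixtures. Section \ref{sec:proofs} contains the proofs.

\section{Moment identifiability}

Throughout, $K\geq2$ and $X\sim\mathcal N(0,I_d)$. We write $x[1]$ for the first coordinate of $x$, and $e_1,\dots,e_d$ for the canonical basis. The standard normal density is $\phi$, and $\phi_{m,s}$ is the normal density with mean $m$ and variance $s$.

Let $\He_j$ be the monic Hermite polynomials. Let $H_j(x)$ be the symmetric tensor such that $\langle H_j(x),v^{\otimes j}\rangle=\He_j(\langle v,x\rangle)$ for all unit vectors $v$. The cross moments are
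\begin{equation}\label{moments}
M_j(G):=\E_G[Y\,H_j(X)]=\nabla_z^j\,\E[F_G(X+z)]\big|_{z=0},\qquad j\geq0,
\end{equation}
where the equality is Gaussian integration by parts. Note that $M_0=\E Y$ is included. Tensors carry the Euclidean norm. We use the following assumptions, in which $R\geq3$ is fixed.
\begin{itemize}
\item[--] (H1) For all $k$, $\beta_k[1]>0$.
\item[--] (H2) For all $k$, $\beta_k[1]\geq1/R$, $\|\beta_k\|\le R$ and $|b_k|\le R$.
\end{itemize}
Some restriction on signs is unavoidable, since two populations with opposite parameters and equal weights contribute only a constant to \eqref{model}. Assumption (H1) is the usual one for binary choice with random coefficients \cite{IT}. It allows $K>d$, and it allows collinear or equal regression vectors.

Let $\G_K$ be the set of probability measures with at most $K$ atoms that satisfy (H1), and $\G_K(R)$ the set of those that satisfy (H2).

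\begin{theorem}[Probit identifiability]\label{thm:order}
Let $g=\Phi$ and $d\geq1$. Two elements of $\G_K$ with the same cross moments $M_0,\dots,M_{4K-3}$ are equal. There are two distinct elements of $\G_K$ with the same cross moments $M_0,\dots,M_{4K-4}$.
\end{theorem}

Let $W$ be the Wasserstein distance of order $1$ for the Euclidean norm. It measures the error on all the parameters up to label switching. The notations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $K$ and $R$, and in particular not on $d$ or $n$.

\begin{theorem}[Probit stability]\label{thm:stable}
Let $g=\Phi$. For all $G,G'\in\G_K(R)$,
\[
W(G,G')^{4K-2}\lesssim\max_{0\le j\le4K-3}\|M_j(G)-M_j(G')\|.
\]
The exponent $4K-2$ cannot be lowered, even if the right-hand side is replaced by $\sup_x|F_G(x)-F_{G'}(x)|$.
\end{theorem}

Both theorems are proved in Section \ref{sec:pfid}.

\section{The least squares moment estimator}

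\subsection{Definition of the estimator}

We observe $n\geq\max(d,2)$ independent copies of $(X,Y)$ and split them into two halves.

The first half is used to reduce the dimension, as is done for location mixtures in \cite{DWYZ}. Write $X=(X[1],\tilde X)$. Let $\widehat S$ be the average over the first half of
\[
Y\,\psi(X[1])\,(\tilde X\tilde X^T-I_{d-1}),\qquad \psi(x)=-\frac{x}{\phi(x)}\mathbf 1_{|x|\le T},
\]
where $T$ is a large enough constant depending only on $R$. Dividing by the density of one covariate is Lewbel's special regressor device \cite{Lew}. Here it makes $\E\widehat S$ positive semidefinite. Let $U$ be spanned by $e_1$ and by the eigenvectors of $\widehat S$ for its $\min(K,d-1)$ largest eigenvalues. Let $\Pi$ be the orthogonal projection onto $U$. We identify $U$ isometrically with $\R^{d_0}$, $d_0\le K+1$, keeping $e_1$ as first basis vector.

The discarded covariates act as a Gaussian noise added to the intercept. Put $g_s(z)=\E g(z+\sqrt sZ)$ with $Z\sim\mathcal N(0,1)$. For a finite signed measure $\Gamma$ on
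\[
\Theta=\{(\beta,b,s)\in\R^{d_0}\times\R\times[0,R^2]:\ (\beta,b)\text{ satisfies (H2)}\},
\]
put $F_\Gamma(x)=\int g_s(\langle\beta,x\rangle+b)\,d\Gamma$, and define $M_j(\Gamma)$ by the last expression in \eqref{moments}. The regression function of $Y$ on $\Pi X$ is $F_{\Gamma^\star}$, where $\Gamma^\star$ is the image of $G$ under
\[
(\beta,b)\mapsto(\Pi\beta,\,b,\,\|\beta-\Pi\beta\|^2).
\]
Let $\widehat M_j$ be the average of $YH_j(\Pi X)$ over the second half, and set
\[
Q_n(\Gamma)=\sum_{j=0}^{J}\|\widehat M_j-M_j(\Gamma)\|^2+\frac1d\Big(\int s\,d\Gamma\Big)^2.
\]
For the probit link $J=4K-3$. For the logit link $J$ is the integer of Lemma \ref{lem:logit}, which depends only on $K$ and $R$.

Let $\widehat\Gamma$ minimize $Q_n$ over the probability measures with at most $K$ atoms whose weights and atoms lie in $n^{-1/2}$-nets of the simplex and of $\Theta$. The estimator $\widehat G_n$ is the marginal of $\widehat\Gamma$ in $(\beta,b)$.

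\subsection{Minimax properties}

The minimax risk is
\[
\mathcal R(n,d)=\inf_{\widehat G}\ \sup_{G\in\G_K(R)}\E_G\,W(\widehat G,G).
\]

\begin{theorem}[Probit rate]\label{thm:probit}
For the probit link and all $n\geq\max(d,2)$,
\[
\mathcal R(n,d)\asymp\Big(\frac dn\Big)^{1/4}+n^{-1/(8K-4)},
\]
and $\widehat G_n$ attains this rate.
\end{theorem}

For the logit link, put $\rho_1=(d/n)^{1/4}$ and, for $K\geq2$,
\[
\rho_K=\max_{1\le i\le K-1}\Big(\frac{d^{\alpha_{K,i}}}{n}\Big)^{1/(4i)},
\qquad \alpha_{K,i}=\frac{2K-1-2i}{2K-2-i}.
\]
The term $i=1$ is $(d/n)^{1/4}$.

\begin{theorem}[Logit rate]\label{thm:logit}
For the logit link and all $n\geq\max(d,2)$,
\[
\rho_{K-1}+n^{-1/(4K-2)}\ \lesssim\ \mathcal R(n,d)\ \lesssim\ \rho_K+n^{-1/(4K-2)},
\]
and $\widehat G_n$ attains the upper bound.
\end{theorem}

The proofs are in Sections \ref{sec:upper} and \ref{sec:lower}. The two logit bounds agree when $K=2$, when $d$ is bounded, and when $d\geq n^{1-1/(2K-1)}$. In fixed dimension, an accuracy $\epsilon$ costs of the order of $\epsilon^{-(4K-2)}$ observations with the logit link, and the square of this number with the probit link.

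The fractional powers are really present. For $K=5$ and $d\asymp n^{7/9}$, both $(d/n)^{1/4}$ and $n^{-1/(4K-2)}$ are of order $n^{-1/18}$, whereas $\rho_4\gtrsim n^{-5/96}$ is larger. For any $K\geq5$, the term $i=2$ of $\rho_{K-1}$ dominates both in the same way at $d\asymp n^{(2K-3)/(2K-1)}$.

Both phenomena come from the heat equation $\partial_sg_s=g_s''/2$. For the probit link, $g_s$ is a rescaling of $g$, so the model itself contains the parameter $s$. For the logit link it does not. In high dimension, however, the parts of the $\beta_k$'s that point in undetectable directions produce a small variance $s$.

\subsection{Algorithm}

\begin{center}
\begin{tabular}{p{13cm}}
\hline
\textbf{Input}: the sample, $K$, $R$, $g$\\
1: Compute $\widehat S$ and the subspace $U$ from the first half\\
2: Compute $\widehat M_0,\dots,\widehat M_J$ in $U$ from the second half\\
3: Minimize $Q_n$ over the net, and drop the variances\\
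\textbf{Output}: $\widehat G_n$\\
\hline
\end{tabular}
\end{center}
The cost is one eigendecomposition and $O(nd^2)+n^{O(K^2)}$ operations and evaluations of $Q_n$. Step 3 is an exhaustive search, so it is not affected by local minima. Our constants, and the order $J$ for the logit link, come from compactness arguments and are not explicit.

\section{Some other results}\label{sec:other}

\subsection{Distinct directions}

When the directions of the regression vectors are distinct, they are recovered in \cite{AGL} from the whole law of $(X,Y)$. For the probit link, about half of the order in Theorem \ref{thm:order} then gives all the parameters.

\begin{theorem}\label{thm:distinct}
Let $g=\Phi$ and $d\geq2$. If $G\in\G_K$ has $K$ atoms with pairwise non-collinear regression vectors, no other element of $\G_K$ has the same cross moments up to order $2K$. This is false for order $2K-1$.
\end{theorem}

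\subsection{Normal mixtures with unequal variances}

The one-dimensional tools below also apply to ordinary normal mixtures. That $4K-2$ moments suffice is known \cite{KMV,MV}, and the exponent for $K=2$ is that of \cite{HP}.

\begin{theorem}\label{thm:normal}
Consider mixtures of at most $K$ normal laws on $\R$, with means in $[-R,R]$ and variances in $[1/R,R]$. The moments up to order $4K-3$ do not identify the mixing distribution, and its minimax rate of estimation for $W$ is $n^{-1/(8K-4)}$.
\end{theorem}

These two theorems are proved in Sections \ref{sec:pfdistinct} and \ref{sec:pfnormal}.

\section{Proofs}\label{sec:proofs}

Put $N=4K-2$. For a finitely supported signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $\int f\,d\nu$ over the $1$-Lipschitz functions with $|f|\le1$. On bounded sets, $W(G,G')\asymp\|G-G'\|_*$.

Lipschitz functions extend from the support of $\nu$ to the whole space. Hence $\|\nu\|_*$ changes only by a bounded factor under a map that is bi-Lipschitz on the support. The same holds under multiplication by a Lipschitz function bounded away from $0$ and $\infty$.

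For a finitely supported signed measure $\nu$ on the plane of the pairs $(m,s)$, write
\[
\int e^{mt+st^2/2}\,d\nu(m,s)=\sum_{j\geq0}u_j(\nu)\,t^j,
\qquad [\nu]=\max_{j\le N}|u_j(\nu)|.
\]
When $s>0$ on the support, $j!\,u_j(\nu)$ is the $j$-th moment of $\int\phi_{m,s}\,d\nu$.

Bounds of the form $C^{j+1}(j!)^{-1/2}$ on the coefficients of power series are preserved under products, with a larger $C$. They hold for $e^{mt+st^2/2}$ when $(m,s)$ is bounded. Translating $\nu$ by a bounded vector multiplies its series by such a function, and changes $[\nu]$ by a bounded factor.

\subsection{Inequalities for sums of Gaussian functions}

The first lemma is the heat flow argument of \cite{KMV}, with multiplicities.

\begin{lemma}\label{lem:signs}
Let $p_1,\dots,p_r$ be nonzero real polynomials, and let $(m_l,s_l)$ be distinct pairs with $s_1\geq\dots\geq s_r$. Put
\[
S=\deg p_1+\sum_{l\geq2}\big(2\lfloor\deg p_l/2\rfloor+2\big).
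\]
If $s_r>0$, the function $h=\sum_lp_l(-\partial)\phi_{m_l,s_l}$ has at most $S$ sign changes. In all cases, $\sum_lp_l(t)e^{m_lt+s_lt^2/2}$ vanishes at $0$ to order at most $S$.
\end{lemma}

\begin{proof}
An upper bound on the number of sign changes passes to pointwise limits. It is also preserved when a bounded piecewise continuous function is convolved with a normal density \cite{Kar}.

We use induction on $r$, the case $r=1$ being clear. By a limit we may assume $s_r<s_{r-1}$. Then
\[
h=\big(h_0+p_r(-\partial)\delta_{m_r}\big)*\phi_{0,s_r},
\]
where $h_0$ is the sum of the first $r-1$ terms with variances reduced by $s_r$. There is nothing to prove if $h_0=0$. Otherwise $h_0$ is analytic, and by another limit we may assume $h_0(m_r)\neq0$.

Using finite differences, approximate $p_r(-\partial)\delta_{m_r}$ by a step function with $\deg p_r+1$ steps on a short interval at $m_r$. Replace $h_0$ by this step function on that interval. This adds at most $\deg p_r+2$ sign changes. It adds an even number of them, because $h_0$ has a constant sign near $m_r$. Convolving and shrinking the interval proves the first claim.

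For the second claim, multiply by $e^{st^2/2}$ with $s$ large, so that $s_r>0$. The sum is then the Laplace transform of $h$. It is not zero, since one term dominates as $t\to+\infty$. There is a nonzero polynomial $q$ of degree at most $S$ with $qh\geq0$. Thus $\int qh>0$, and some moment of $h$ of order at most $S$ is nonzero.
\end{proof}

\begin{proposition}\label{prop:inverse}
Let $\nu$ have at most $2K$ atoms, all in $[-R_0,R_0]^2$, and total variation at most $R_0$. The following hold with a constant $C=C(K,R_0)$.
\begin{itemize}
\item[(a)] For all $j$, $|u_j(\nu)|\le C^{j+1}(j!)^{-1/2}[\nu]$.
\item[(b)] $\|\nu\|_*\le C[\nu]^{1/N}$.
\item[(c)] If $s\geq0$ on the support and $\int s\,d|\nu|\le\zeta$ for some $\zeta>0$, then
\[
\|\nu\|_*\le C[\nu]^{1/(2K-1)}+C\max_{1\le i\le K-1}\big(\zeta^{\alpha_{K,i}}[\nu]^{1-\alpha_{K,i}}\big)^{1/(2i)}.
\]
\end{itemize}
By homogeneity, (a) does not require the bound on the total variation.
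\end{proposition}

\begin{proof}
It is enough to show that every sequence of nonzero measures $\nu$, with numbers $\zeta$ in case (c), has a subsequence along which the inequalities hold with a fixed constant. We omit the index of the sequence and extract subsequences finitely many times without further mention. In this proof constants may depend on the sequence. We may assume that the number of atoms is constant, and at least two since a single atom is trivial.

\medskip\noindent\emph{Step 1: a tree of clusters.}
Use the distance $\max(|m-m'|,|s-s'|^{1/2})$. Label the atoms, and assume that all ratios of distances between atoms converge in $[0,\infty]$.

The root $O$ of the tree is the set of all labels. A node $A$ with $|A|\geq2$ is called inner, and $r_A$ denotes its diameter. Its children are the classes of the relation ``the distance is $o(r_A)$''. There are at least two of them. The leaves are the singletons.

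For each node $A$, let $z_A=(m_A,s_A)$ be an atom of $A$ with largest absolute weight, and put
\[
f_A(t)=\int_Ae^{(m-m_A)t+(s-s_A)t^2/2}\,d\nu=\sum_ju_{A,j}t^j.
\]
For an inner node put
\[
w_A=\max_{B\text{ child of }A}\ \max_{j\le N}|u_{B,j}|\,r_A^{-j}.
\]
Then $w_A\lesssim|\nu|(A)\lesssim1$, and $|\nu(B)|\le w_A$ for each child $B$. For any function $f$,
\[
\int f\,d\nu=\nu(O)f(z_O)+\sum_{A\text{ inner}}\ \sum_{B\text{ child of }A}\nu(B)\big(f(z_B)-f(z_A)\big).
\]
Therefore
\begin{equation}\label{telescope}
\|\nu\|_*\lesssim[\nu]+\max_{A\text{ inner}}w_Ar_A.
\end{equation}

\medskip\noindent\emph{Step 2: the limit of each cluster.}
We show, by induction from the leaves, that every inner node $A$ has the following properties. First, $w_A>0$ and
\begin{equation}\label{coef}
|u_{A,j}|\le C^{j+1}(j!)^{-1/2}w_Ar_A^j\qquad\text{for all }j.
\end{equation}
Second, $f_A(t/r_A)/w_A$ converges coefficientwise to a function $\mathcal E_A$ whose order of vanishing at $0$ is some $o_A\le2|A|-2$. For a leaf $B$, the function $f_B$ is a nonzero constant and we put $o_B=0$.

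Let $B$ be an inner child of $A$. By induction $o_B\le N$ and
\[
w_Br_B^{o_B}\asymp|u_{B,o_B}|\le w_Ar_A^{o_B}.
\]
In particular $w_A>0$, which is also clear if $A$ has a leaf child. Moreover
\begin{equation}\label{chain}
w_Br_B^j\lesssim w_Ar_A^j\qquad\text{for }j\geq o_B.
\end{equation}
The coefficients of $f_B(t/r_A)/w_A$ of order $j\le N$ are at most $1$ in absolute value. By \eqref{coef} for $B$, those of order $j>o_B$ are at most $C^{j+1}(j!)^{-1/2}(r_B/r_A)^{j-o_B}$. So $f_B(t/r_A)/w_A$ converges to a polynomial $p_B$ of degree at most $o_B$. The same is true for leaves. By the definition of $w_A$, the $p_B$'s are not all zero.

Now
\[
f_A(t/r_A)=\sum_Bf_B(t/r_A)\exp\Big(\frac{m_B-m_A}{r_A}\,t+\frac{s_B-s_A}{r_A^2}\,\frac{t^2}2\Big),
\]
and the pairs in the exponentials converge to distinct points $(m_B',s_B')$. This gives \eqref{coef} for $A$, and $\mathcal E_A(t)=\sum_Bp_B(t)e^{m_B't+s_B't^2/2}$. By Lemma \ref{lem:signs},
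\begin{equation}\label{subadd}
o_A+2\le\sum_{B\text{ child of }A}(o_B+2)\le2|A|.
\end{equation}
The induction is complete.

At the root, $w_Or_O^{o_O}\asymp|u_{O,o_O}|\lesssim[\nu]$, and $r_O$ is bounded. Hence
\begin{equation}\label{root}
w_Or_O^j\le C^{j+1}[\nu]\qquad\text{for }j\geq o_O.
\end{equation}
Together with \eqref{coef}, this proves (a). By \eqref{chain} and \eqref{root}, $w_Ar_A^N\lesssim[\nu]$ for every inner node. As $w_A\lesssim1$, we get $w_Ar_A\lesssim[\nu]^{1/N}$, and (b) follows from \eqref{telescope}.

\medskip\noindent\emph{Step 3: clusters with negligible variances.}
Assume the hypotheses of (c). Call an inner node $A$ \emph{flat} if $w_Ar_A^2/\zeta\to\infty$. We may assume that $w_Ar_A^2\lesssim\zeta$ at all other inner nodes.

By the choice of $z_A$, we have $s_A|\nu|(A)\le2K\zeta$, and so $\int_A|s-s_A|\,d|\nu|\lesssim\zeta$. Let $A$ be flat. Deleting the factors $e^{(s-s_A)t^2/2}$ then changes each coefficient of $f_A(t/r_A)$ by $O(\zeta/r_A^2)=o(w_A)$. Thus $\mathcal E_A$ is a coefficientwise limit of sums of $|A|$ exponentials with bounded exponents. It therefore solves a monic linear differential equation of order $|A|$ with constant coefficients. We conclude that
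\begin{equation}\label{flat}
o_A\le|A|-1\quad\text{and}\quad s_A\lesssim\zeta/w_A=o(r_A^2)\qquad\text{for flat }A.
\end{equation}

We now bound $w_Ar_A$ for each inner node $A$. If $A$ is not flat, then $w_Ar_A\lesssim\zeta^{1/2}$, which is the term $i=1$ in (c).

If $A$ is flat, go up the tree from $A$ as long as the nodes are flat, and let $B$ be the last flat node reached. If $B$ is the root, \eqref{chain}, \eqref{root} and \eqref{flat} give $w_Ar_A^{2K-1}\lesssim[\nu]$. This yields the first term in (c).

Otherwise let $P$ be the parent of $B$, and put $i=\lfloor|B|/2\rfloor$. Then $1\le i\le K-1$ and $|B|-1\le2i$. By \eqref{chain} and \eqref{flat}, and since $P$ is not flat,
\begin{equation}\label{twobounds}
w_Ar_A^{2i}\lesssim w_Pr_P^{2i},\qquad w_Pr_P^2\lesssim\zeta.
\end{equation}
We have $s_B=o(r_P^2)$ and all variances are nonnegative. So $B$ may be placed last when Lemma \ref{lem:signs} is applied to $\mathcal E_P$. Its contribution is then at most $2\lfloor(|B|-1)/2\rfloor+2=2|B|-2i$, and we obtain
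\[
o_P\le2|P|-2-2i.
\]
This also holds if $p_B$ is the only nonzero polynomial in $\mathcal E_P$, because then $o_P\le|B|-1\le2|B|-2i$ and $|P|>|B|$.

By \eqref{subadd}, the gain of $2i$ passes to all ancestors of $P$. Their orders, and that of $P$, are thus at most $N-2i$. Now \eqref{chain} and \eqref{root} give $w_Pr_P^{N-2i}\lesssim[\nu]$.

With $\alpha=\alpha_{K,i}\in(0,1]$ we have $2i=2\alpha+(N-2i)(1-\alpha)$. Hence \eqref{twobounds} gives $w_Ar_A^{2i}\lesssim\zeta^\alpha[\nu]^{1-\alpha}$. Since $w_A\lesssim1$, (c) follows from \eqref{telescope}.
\end{proof}

\subsection{Construction of close mixtures}

\begin{proposition}\label{prop:construct}
Let $0\le i\le K-1$. There are $\varepsilon_0,C>0$ such that, for all $\varepsilon,L\in(0,\varepsilon_0]$, there exist probability measures $\Gamma,\Gamma'$ on $[-CL,CL]\times[0,CL^2]\subset[-1,1]\times[0,1]$ with the following properties. Each has $K$ atoms, at most one of which has $s>0$. One has $u_j(\Gamma-\Gamma')=0$ for $j<N-2i$, and
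\[
\int s\,d(\Gamma+\Gamma')\lesssim\varepsilon^{2i}L^2,\qquad
\sup_z\Big|\int g_s(z+m)\,d(\Gamma-\Gamma')\Big|\lesssim\varepsilon^{2i}L^{N-2i}.
\]
The marginals of $\Gamma$ and $\Gamma'$ in $m$ are at distance $W\gtrsim\varepsilon L$.

When $i=0$, the $2K$ atoms are distinct, and $(u_0,\dots,u_{N-1})$, as a function of the weights and atoms, is a submersion at $\Gamma-\Gamma'$.
\end{proposition}

\begin{proof}
\emph{Step 1: a quadrature rule with one multiple node.}
Rules of this kind go back to Tur\'an \cite{Tur}. Let $\ell\geq0$ be even and $k\geq0$. Minimize $\int(x-y)^{\ell+2}\pi(x)^2\phi(x)\,dx$ over $y\in\R$ and the monic polynomials $\pi$ of degree $k$. The minimum exists by coercivity. At the minimum $\pi$ is an orthogonal polynomial for a positive weight, so it has simple real roots $x_1,\dots,x_k$.

None of these roots equals $y$. Otherwise, with $v=x-y$, we could replace the factor $v^{\ell+4}$ by
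\[
(v-2\tau)^{\ell+2}(v+(\ell+2)\tau)^2=v^{\ell+4}-(\ell+2)(\ell+4)\tau^2v^{\ell+2}+O(\tau^3)
\]
and decrease the integral.

By stationarity, $(x-y)^{\ell+1}\pi$ is orthogonal to $\pi$ and to $(x-y)x^j$ for $j<k$. As $\pi(y)\ne0$, it is orthogonal to all polynomials of degree at most $k$. So the interpolation rule
\[
f\mapsto\sum_l\lambda_lf(x_l)+\big(p(\partial)f\big)(y),\qquad\deg p\le\ell,
\]
equals $\int f\phi$ for $\deg f\le\ell+2k+1$.

Applying the rule to $(x-y)^{\ell+2}\pi^2/(x-x_l)^2$ shows that $\lambda_l>0$. Applying it to $(x-y)^\ell\pi^2$ shows that $p$ has degree $\ell$ and a positive leading coefficient. Finally, the rule vanishes on $(x-y)^{\ell+2}\pi^2$, whose integral is positive. After translating $y$ to $0$, and calling $\mu$ the new mean of the normal law, we get
\begin{equation}\label{block}
\Psi_{\ell,k}(t):=e^{\mu t+t^2/2}-\sum_{l=1}^k\lambda_le^{x_lt}-p(t)=\gamma\,t^{\ell+2k+2}+\cdots,\qquad\gamma>0,
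\end{equation}
with distinct nonzero nodes $x_l$.

If $k\geq1$, some $x_l$ differs from $\mu$. This is clear for $k\geq2$. For $k=1$, equality would mean, before the translation, that $x_1=0$ and $\int x(x-y)^{\ell+2}\phi=0$. This forces $y=0=x_1$, which was excluded.

The map from $(\mu,\lambda_l,x_l,p)$ to the coefficients of order less than $\ell+2k+2$ is a local diffeomorphism at this point. Indeed, by \eqref{block} its partial derivatives span, modulo $t^{\ell+2k+2}$, the same space as the functions $1,t,\dots,t^{\ell+1}$, $e^{x_lt}$, $te^{x_lt}$. These form a basis of solutions of a monic linear differential equation of order $\ell+2k+2$.

\medskip\noindent\emph{Step 2: nesting two rules.}
Assume $i\le K-2$. Put $k_1=K-i-2$, $k_2=K-i-1$ and $\ell=2i+2k_1+2$. Let $\gamma$ be the leading coefficient of $\Psi_{2i,k_1}$, which has order $\ell$.

Let $q=\sum q_jt^j$ be a polynomial of degree $\ell$ close to the one in $\Psi_{\ell,k_2}$, and let $\kappa$ be small. By Step 1, we can perturb the parameters of $\Psi_{2i,k_1}$ so that its coefficient of order $j<\ell$ becomes $\gamma\kappa^{\ell-j}q_j/q_\ell$. Call the result $\widetilde\Psi$. The coefficients of
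\[
q_\ell\,\gamma^{-1}\kappa^{-\ell}\,\widetilde\Psi(\kappa t)
\]
are smooth in $(q,\kappa)$ across $\kappa=0$, where they are those of $q$.

Substitute this function for the polynomial in $\Psi_{\ell,k_2}$, and apply the implicit function theorem. For a fixed small $\kappa>0$ we obtain a function
\[
\Psi(t)=e^{\mu t+t^2/2}-\sum_{l\le k_2}\lambda_le^{x_lt}-\lambda'e^{\mu't+\kappa^2t^2/2}+\sum_{l\le k_1}\lambda_l'e^{x_l't}+p(t)
\]
whose coefficients of order less than $\ell+2k_2+2=N-2i$ vanish. All the $\lambda$'s are positive, the nodes $x_l,x_l'$ are distinct and nonzero, and $\mu',x_l'=O(\kappa)$. The polynomial $p$ has degree $2i$ and a positive leading coefficient. The map from the parameters of $\Psi$ to its first $N-2i$ coefficients is a submersion.

For $i=K-1$ we take $\Psi=-\Psi_{2i,0}$, which vanishes to order $2i+2=N-2i$ and has the same submersion property.

\medskip\noindent\emph{Step 3: replacing the polynomial by atoms.}
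Replace $p(t)$ by $p\big((e^{\varepsilon t}-1)/\varepsilon\big)$. This is a smooth perturbation. For small $\varepsilon$, a change of size $O(\varepsilon)$ in the parameters therefore restores the vanishing of the first $N-2i$ coefficients. The result is the series of a signed measure $\nu_\varepsilon$ of total mass $0$.

The polynomial has become $2i+1$ atoms at $m=0,\varepsilon,\dots,2i\varepsilon$, with $s=0$. Their weights have size $\asymp\varepsilon^{-2i}$ and alternate in sign, starting with a positive one. All other weights are bounded. Counting signs, $\nu_\varepsilon$ has $K$ positive and $K$ negative atoms, and at most one of each sign has $s>0$.

Let $\Gamma,\Gamma'$ be the images of the positive and negative parts of $\nu_\varepsilon$ under $(m,s)\mapsto(Lm,L^2s)$, normalized to mass $1$. The normalizing factor is $\asymp\varepsilon^{2i}$. This gives the bound on $\int s\,d(\Gamma+\Gamma')$.

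Consider the functional $f\mapsto\int\E f(m+\sqrt sZ)\,d\nu_\varepsilon$. It vanishes on polynomials of degree less than $N-2i$. The $2i+1$ heavy atoms act through difference quotients, so the functional is bounded, uniformly in $\varepsilon$, by a constant times $\max_{j\le2i}\sup_x|f^{(j)}(x)|/(1+|x|)^N$. Apply it to the Taylor remainder of $x\mapsto g(z+Lx)$. All derivatives of $g$ are bounded and $2i\le N-2i$, so we get the bound on the supremum.

For the marginals in $m$ when $i\geq1$, test $\nu_\varepsilon$ against the $1$-Lipschitz function $(\varepsilon-|m|)_+$. The integral is $\gtrsim\varepsilon^{1-2i}$, which gives $W\gtrsim\varepsilon L$. When $i=0$, the measure $\nu_\varepsilon$ does not depend on $\varepsilon$. Its marginal is nonzero, because $k_2\geq1$ and some $x_l$ differs from $\mu$. So $W\gtrsim L$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:order} and \ref{thm:stable}}\label{sec:pfid}

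Use the coordinates $(a,c)=(\beta,b)/\sqrt{1+\|\beta\|^2}$, which are bi-Lipschitz under (H2). Since $\E\Phi(\langle\beta,X+z\rangle+b)=\Phi(\langle a,z\rangle+c)$, we have
\begin{equation}\label{probitmom}
M_j(G)=\int\Phi^{(j)}(c)\,a^{\otimes j}\,dG.
\end{equation}

\noindent\emph{Stability for $d=1$.}
We only need $(a,c)$ to range over a compact subset of $(0,1)\times\R$. Put $D=F_G-F_{G'}$ and $\eta_j=\int\He_jD\phi=M_j(G)-M_j(G')$. As in \cite{AGL}, completing the square gives
\[
\beta\,\phi(\beta x+b)\phi(x)=a\phi(c)\,\phi_{-ac,\,1-a^2}(x).
\]
So $D'\phi=\int\phi_{m,s}\,d\nu$, where $\nu$ is the image of $a\phi(c)\,d(G-G')$ under $(a,c)\mapsto(-ac,1-a^2)$. In particular $\|\nu\|_*\asymp W(G,G')$.

For $j\geq1$ we have $\eta_j=\int\He_{j-1}D'\phi$. Put $\eta^*=\max_{j\le N+1}|\eta_j|$. Then $[\nu]\lesssim\eta^*$, and Proposition \ref{prop:inverse} gives
\[
W(G,G')^N\lesssim\eta^*,\qquad|\eta_j|\le C_j\eta^*\quad\text{for all }j.
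\]
It remains to prove that $\eta^*\lesssim\max_{j\le N-1}|\eta_j|$.

If this fails, there is a sequence along which the functionals $f\mapsto\int fD\phi/\eta^*$ converge, on polynomials, to a nonzero functional $\Lambda$ that vanishes in degrees at most $N-1$. By Lemma \ref{lem:signs}, $D'$ has at most $N$ sign changes. By (H1), $D$ tends to $0$ at $\pm\infty$, so $D$ has at most $N-1$ sign changes. There is thus a polynomial of degree at most $N-1$, with coefficients of norm $1$, whose product with $D$ is nonnegative. Along a subsequence these polynomials converge to some $q\neq0$.

The form $(f_1,f_2)\mapsto\Lambda(qf_1f_2)$ is positive semidefinite, and $\Lambda(q)=0$. By the Cauchy--Schwarz inequality, $\Lambda(qf)=0$ for all polynomials $f$. Euclidean division by $q$ then gives $\Lambda=0$, a contradiction.

\medskip\noindent\emph{Stability for any $d$.}
Work in the span of $e_1$ and of the regression vectors of $G$ and $G'$, which has dimension at most $2K+1$. Choose in it a unit vector $v$ with $\|v-e_1\|\le1/(2R^2)$ such that
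\[
|\langle a-a',v\rangle|\gtrsim\|a-a'\|
\]
for all pairs of atoms. This is possible because a bounded number of thin enough bands cannot cover a fixed spherical cap. For this $v$, every atom has $\langle\beta,v\rangle\geq1/(2R)$.

The map $(a,c)\mapsto(\langle a,v\rangle,c)$ is bi-Lipschitz on the atoms and takes them into a fixed compact subset of $(0,1)\times\R$. By \eqref{probitmom}, the image of $G$ is a one-dimensional probit mixture with cross moments $\langle M_j(G),v^{\otimes j}\rangle$, and likewise for $G'$. The case $d=1$ now gives the inequality of Theorem \ref{thm:stable}.

Any two elements of $\G_K$ lie in some $\G_K(R)$, so the first claim of Theorem \ref{thm:order} follows.

\medskip\noindent\emph{Optimality of the exponent.}
Take $\Gamma,\Gamma'$ from Proposition \ref{prop:construct} with $i=0$ and $\varepsilon=\varepsilon_0$. Let $G,G'\in\G_K(R)$ be their images under $(m,s)\mapsto(e_1/2,m)/\sqrt{1+s}$. We have $\Phi_s(z)=\Phi(z/\sqrt{1+s})$, and the intercepts are $m+O(L^3)$. Hence, for small $L$,
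\begin{equation}\label{pair}
F_G(x)=\int\Phi_s(x[1]/2+m)\,d\Gamma,\qquad\sup|F_G-F_{G'}|\lesssim L^N,\qquad W(G,G')\gtrsim L.
\end{equation}
This ends the proof of Theorem \ref{thm:stable}.

\medskip\noindent\emph{Optimality of the order.}
By \eqref{probitmom} it is enough to treat $d=1$. Fix $\Gamma,\Gamma'$ as above, and let $\nu_0$ be $\Gamma-\Gamma'$ with all variances increased by $1$. This preserves the vanishing of $u_0,\dots,u_{N-1}$ and the submersion property.

For $\nu$ of total mass $0$ with weights and atoms near those of $\nu_0$, put $D_\nu(x)=\int\Phi((x-m)/\sqrt s)\,d\nu$. Consider the equations
\[
\int x^jD_\nu(x)\,e^{-\tau^2x^2/2}\,dx=0,\qquad0\le j\le N-2.
\]
The left-hand sides are smooth in $\tau$ and in the parameters of $\nu$. At $\tau=0$ they equal $-j!\,u_{j+1}(\nu)$. By the implicit function theorem there is a solution $\nu$ for some $\tau>0$.

Up to a positive factor, $x\mapsto D_\nu(x/\tau)$ is $F_G-F_{G'}$ for two distinct elements of $\G_K$. The equations say that their cross moments agree up to order $N-2=4K-4$. \qed

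\subsection{Proof of the upper bounds in Theorems \ref{thm:probit} and \ref{thm:logit}}\label{sec:upper}

For a signed measure $\sigma$ on $\Theta$ and $x\in\R^{d_0}$, let $\sigma_x$ be its image under $(\beta,b,s)\mapsto(\langle\beta,x\rangle+b,s)$.

\begin{lemma}\label{lem:logit}
For the logit link there is $J=J(K,R)$ such that
\[
[\sigma_x]\lesssim\max_{j\le J}\|M_j(\sigma)\|
\]
for all signed measures $\sigma$ with at most $2K$ atoms in $\Theta$ and all $\|x\|\le1$.
\end{lemma}

\begin{proof}
Replace $s$ by the coordinate $\tau=s+\|\beta\|^2\geq R^{-2}$. The $M_j(\sigma)$ are the derivatives at $0$ of the entire function
\[
A_\sigma(z)=\int g_\tau(\langle\beta,z\rangle+b)\,d\sigma.
\]
Let $q_j(\sigma;z)$ be the coefficient of $t^j$ in $\int\exp\big((\langle\beta,z\rangle+b)t+\tau t^2/2\big)\,d\sigma$. It is a polynomial in $z$ of degree at most $j$. Put
\[
\{\sigma\}=\max_{j\le N}\sup_{\|z\|\le1}|q_j(\sigma;z)|.
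\]
Since $u_j(\sigma_x)=\E\,q_j(\sigma;x+\ii X)$, we have $[\sigma_x]\lesssim\{\sigma\}$. It is therefore enough to bound $\{\sigma\}$.

Suppose that no $J$ works. Then there is a sequence of measures with $\|M_j(\sigma)\|=o(\{\sigma\})$ for every $j$, and we may assume that the atoms converge. Group them according to their distinct limits $(\beta_l,b_l,\tau_l)$. Let $\sigma_l$ be the $l$-th group, translated so that its limit is the origin. Normalize so that $\max_l\{\sigma_l\}=1$. Then $\{\sigma\}$ is bounded, so $M_j(\sigma)\to0$ for every $j$.

We have $|g_\tau(z)|\le e^{(\mathrm{Im}\,z)^2/(2\tau)}$. By Cauchy's inequalities, $|g_{\tau_l}^{(j)}|\le C^{j+1}\sqrt{j!}$ on any fixed horizontal strip. Taylor's formula and the heat equation give, far enough in the sequence,
\begin{equation}\label{expansion}
A_\sigma(z)=\sum_l\sum_{j\geq0}q_j(\sigma_l;z)\,g_{\tau_l}^{(j)}(\langle\beta_l,z\rangle+b_l).
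\end{equation}
For real $\|z\|\le1$, the image of $\sigma_l$ under $(\beta,b,\tau)\mapsto(\langle\beta,z\rangle+b,\tau)$ lies in $[-r,r]\times[-r^2,r^2]$, with $r\to0$. After rescaling, Proposition \ref{prop:inverse}(a) gives
\[
|q_j(\sigma_l;z)|\le C^{j+1}(j!)^{-1/2}r^{j-N}\qquad(j>N).
\]
Passing from the real to the complex unit ball multiplies the supremum of a polynomial of degree $j$ by at most $C^j$. So the terms $j>N$ of \eqref{expansion} have a sum that tends to $0$ uniformly on the complex ball.

Along a subsequence, $q_j(\sigma_l;\cdot)\to q_{l,j}$ for $j\le N$, and these polynomials are not all zero. The limit of $A_\sigma$ has zero Taylor series, so
\begin{equation}\label{relation}
\sum_l\sum_{j\le N}q_{l,j}(z)\,g_{\tau_l}^{(j)}(\langle\beta_l,z\rangle+b_l)=0\qquad\text{for all }z.
\end{equation}

We rule this out by looking at poles, a classical method for sigmoids \cite{Fef}. Restrict \eqref{relation} to a generic line $z=z_0+ye_1$. The polynomials are still not all zero, and the triples $(\lambda_l,b_l',\tau_l)=(\beta_l[1],\langle\beta_l,z_0\rangle+b_l,\tau_l)$ are distinct. The relation becomes
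\[
\sum_{l,k}y^k\,\big(p_{l,k}(\partial)g_{\tau_l}\big)(\lambda_ly+b_l')=0,
\]
with polynomials $p_{l,k}$ that are not all zero. Away from $0$, the Fourier transform of $g$ is $\pi/(\ii\sinh\pi\xi)$. Hence, as meromorphic functions,
\[
\sum_{l,k}(\ii\partial_\xi)^k\bigg[p_{l,k}(\ii\xi/\lambda_l)\,
\frac{\exp\big(\ii b_l'\xi/\lambda_l-\tau_l\xi^2/(2\lambda_l^2)\big)}{\lambda_l\sinh(\pi\xi/\lambda_l)}\bigg]=0.
\]
Take the largest $k$ for which some $p_{l,k}$ is nonzero, and let $\lambda$ be the smallest $\lambda_l$ among these $l$. If $\lambda_l>\lambda$, then $\lambda P/\lambda_l$ is an integer for at most one prime $P$. For all large primes $P$, the coefficient of the pole of order $k+1$ at $\ii\lambda P$ therefore gives
\[
\sum_{l:\,\lambda_l=\lambda}p_{l,k}(-P)\,e^{-b_l'P+\tau_lP^2/2}=0.
\]
This is impossible, since one nonzero term dominates as $P\to\infty$.
\end{proof}

\noindent\emph{The projection.}
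Write $\beta=(\beta[1],\tilde\beta)$. By Stein's identity,
\[
S:=\E\widehat S=\int\kappa(\beta,b)\,\tilde\beta\tilde\beta^T\,dG,\qquad
\kappa(\beta,b)=-\E\int_{-T}^Tx\,g''\big(\beta[1]x+\langle\tilde\beta,\tilde X\rangle+b\big)\,dx.
\]
The function $g''$ decays exponentially, and $\langle\tilde\beta,\tilde X\rangle+b$ is Gaussian with bounded mean and variance. So $\kappa\to\beta[1]^{-2}$ as $T\to\infty$, uniformly under (H2). Fix $T$ such that $\kappa\geq1/(2R^2)$. Then $S$ is positive semidefinite, with rank at most $K$.

For a unit vector $v$, the variable $Y\psi(X[1])(\langle v,\tilde X\rangle^2-1)$ is subexponential with bounded norm. Bernstein's inequality and a union bound over a $1/4$-net of the sphere give $\E\|\widehat S-S\|_{\rm op}^2\lesssim d/n$, since $d\le n$.

By Weyl's inequality, $v^TSv\le2\|\widehat S-S\|_{\rm op}$ for unit vectors $v\perp U$. The restriction of $S$ to $U^\perp$ has rank at most $K$, so taking its trace gives
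\[
\int s\,d\Gamma^\star\le4KR^2\,\|\widehat S-S\|_{\rm op}.
\]

\noindent\emph{The least squares step.}
Given the first half of the sample, $\widehat M_j$ is an unbiased estimator of $M_j(\Gamma^\star)$ in bounded dimension. Hence $\delta:=Q_n(\Gamma^\star)^{1/2}+n^{-1/2}$ satisfies $\E\delta^2\lesssim1/n$.

The function $Q_n^{1/2}$ is Lipschitz in the weights and atoms, so $Q_n(\widehat\Gamma)^{1/2}\lesssim\delta$. With $\sigma=\widehat\Gamma-\Gamma^\star$, this gives
\begin{equation}\label{basic}
\max_{j\le J}\|M_j(\sigma)\|\lesssim\delta,\qquad\int s\,d(\widehat\Gamma+\Gamma^\star)\lesssim\sqrt d\,\delta.
\end{equation}
The marginal of $\Gamma^\star$ in $(\beta,b)$ is within $\int\sqrt s\,d\Gamma^\star\lesssim(\sqrt d\,\delta)^{1/2}$ of $G$.

For the probit link, apply the map $(\beta,b,s)\mapsto(\beta,b)/\sqrt{1+s}$ to $\widehat\Gamma$ and $\Gamma^\star$. It preserves the cross moments, takes both measures into $\G_K(R\sqrt{1+R^2})$, and moves $(\beta,b)$ by $O(\sqrt s)$. Theorem \ref{thm:stable} and \eqref{basic} give
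\[
W(\widehat G_n,G)\lesssim(\sqrt d\,\delta)^{1/2}+\delta^{1/N}.
\]

For the logit link, choose $x$ in the unit ball, outside a bounded number of thin slabs, such that
\[
|\langle\beta-\beta',x\rangle+b-b'|\gtrsim\|(\beta-\beta',b-b')\|
\]
for all pairs of atoms of $\sigma$. Then $\|\sigma\|_*\lesssim\|\sigma_x\|_*$. By Lemma \ref{lem:logit}, $[\sigma_x]\lesssim\delta$. Proposition \ref{prop:inverse}(c) with $\zeta\asymp\sqrt d\,\delta$ gives
\[
W(\widehat G_n,G)\lesssim\delta^{1/(2K-1)}+\sum_{i=1}^{K-1}\big(d^{\alpha_{K,i}/2}\,\delta\big)^{1/(2i)}.
\]
In both cases we conclude by Jensen's inequality. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:probit} and \ref{thm:logit}}\label{sec:lower}

We use Le Cam's method. Suppose that two priors on $\G_K(R)$ have supports at distance at least $\rho$ for $W$, and induce laws of the sample at total variation distance at most $1/2$. Then $\mathcal R(n,d)\geq\rho/8$.

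Let $\Gamma$ be a finitely supported probability measure on $[-1,1]\times[0,1]$. Let $\bar P_\Gamma$ be the law of $(X,Y)$ with regression function
\[
\bar F_\Gamma(x)=\int g_s(x[1]/2+m)\,d\Gamma.
\]
For a unit vector $v\perp e_1$, let $G_{\Gamma,v}$ be obtained by splitting each atom $(m,s)$ equally between the parameters $(e_1/2\pm\sqrt s\,v,\ m)$. Atoms with $s=0$ are not duplicated.

When $d\geq3$, fix two disjoint blocks of $d_1=\lfloor(d-1)/2\rfloor$ coordinates, neither containing the first. A \emph{random direction} in a block has independent uniform entries $\pm d_1^{-1/2}$ in the block, and zeros elsewhere.

\begin{lemma}\label{lem:tv}
There is $c_0\in(0,1)$ such that the following hold for both links.
\begin{itemize}
\item[(i)] If $\sup|\bar F_\Gamma-\bar F_{\Gamma'}|\le c_0n^{-1/2}$, then $\mathrm{TV}(\bar P_\Gamma^{\,n},\bar P_{\Gamma'}^{\,n})\le1/6$.
\item[(ii)] If $d\geq3$, $\int s\,d\Gamma\le c_0\sqrt{d/n}$ and $v$ is a random direction, then $\mathrm{TV}(\E_vP^{\,n}_{G_{\Gamma,v}},\bar P_\Gamma^{\,n})\le1/6$.
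\end{itemize}
\end{lemma}

\begin{proof}
For both links, $V:=\bar F_\Gamma(1-\bar F_\Gamma)\gtrsim e^{-x[1]^2/4}$, so $\E[1/V]\lesssim1$. Claim (i) follows from $\chi^2(\bar P_{\Gamma'},\bar P_\Gamma)=\E[(\bar F_\Gamma-\bar F_{\Gamma'})^2/V]$.

For (ii), write $F_{G_{\Gamma,v}}(x)=\bar F_\Gamma(x)+\Delta(x[1],\langle v,x\rangle)$. In its second variable $z$, the function $\Delta$ is even and has Gaussian mean zero. Its Hermite expansion thus starts in degree $2$. By Taylor's formula, $|\Delta|\lesssim(1+z^2)\int s\,d\Gamma$.

Standard normal variables with correlation $\varrho$ satisfy $\E[\He_j(Z)\He_k(Z')]=j!\,\varrho^j\mathbf 1_{j=k}$. Hence
\[
\int\frac{dP_{G_{\Gamma,v}}\,dP_{G_{\Gamma,v'}}}{d\bar P_\Gamma}
=1+\E\frac{\Delta(X[1],\langle v,X\rangle)\,\Delta(X[1],\langle v',X\rangle)}{V}
\le1+Cc_0^2\,\frac dn\,\langle v,v'\rangle^2.
\]
For two independent random directions in the same block, $\langle v,v'\rangle$ is subgaussian with variance factor $1/d_1$. Therefore
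\[
1+\chi^2\big(\E_vP^{\,n}_{G_{\Gamma,v}},\bar P_\Gamma^{\,n}\big)\le\E\,e^{Cc_0^2d\langle v,v'\rangle^2}\le(1-2Cc_0^2d/d_1)^{-1/2}.
\]
Since $d/d_1\le4$, this is close to $1$ for small $c_0$.
\end{proof}

\noindent\emph{The terms without $d$.}
For the probit link, use the pair \eqref{pair} with $L$ a small multiple of $n^{-1/(2N)}$. Lemma \ref{lem:tv}(i) gives $\mathcal R\gtrsim n^{-1/(8K-4)}$.

For the logit link, give weight $2^{2-2K}\binom{2K-1}{l}$ to the point $(m,s)=(lL,0)$, for $0\le l\le2K-1$. Let $\Gamma$ collect the even $l$ and $\Gamma'$ the odd $l$. The corresponding mixtures are at distance at least $L$. The function $\bar F_\Gamma-\bar F_{\Gamma'}$ is a finite difference of order $2K-1$, hence $O(L^{2K-1})$. This gives $\mathcal R\gtrsim n^{-1/(4K-2)}$.

For $d\le2$ these terms dominate all the others, so we now assume $d\geq3$. We compare the priors $G_{\Gamma,v}$ and $G_{\Gamma',v'}$, where $v$ and $v'$ are random directions in the two different blocks.

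\medskip\noindent\emph{The term $(d/n)^{1/4}$.}
For either link, take $\Gamma=\Gamma'=\delta_{(0,s)}$ with $s=c_0\sqrt{d/n}$. Then $W(G_{\Gamma,v},G_{\Gamma,v'})=\sqrt{2s}$, and Lemma \ref{lem:tv}(ii) gives $\mathcal R\gtrsim(d/n)^{1/4}$. This completes Theorem \ref{thm:probit}, and Theorem \ref{thm:logit} for $K=2$.

\medskip\noindent\emph{The other terms of $\rho_{K-1}$.}
Let $K\geq3$, $1\le i\le K-2$ and $N'=4K-6$. Apply Proposition \ref{prop:construct} with $K-1$ in place of $K$. At most one atom on each side is duplicated, so $G_{\Gamma,v}$ and $G_{\Gamma',v'}$ belong to $\G_K(R)$. For a small constant $c_1$, define $L$ and $\varepsilon$ by
\[
L=\varepsilon_0\,d^{-1/(2(N'-2i-2))},\qquad\varepsilon^{2i}L^2=c_1\sqrt{d/n}.
\]
Then
\[
\varepsilon^{2i}L^{N'-2i}\le c_1n^{-1/2},\qquad\varepsilon L\asymp\big(d^{\alpha_{K-1,i}}/n\big)^{1/(4i)}.
\]
If $\varepsilon>\varepsilon_0$, then $\varepsilon L\lesssim\varepsilon^iL\asymp(d/n)^{1/4}$, and the previous bound suffices.

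Otherwise both parts of Lemma \ref{lem:tv} apply, so the two laws of the sample are within $1/2$ in total variation. The distributions of the intercepts under the two priors are at distance $\gtrsim\varepsilon L$. Hence $\mathcal R\gtrsim\varepsilon L$. \qed

\subsection{Proof of Theorem \ref{thm:distinct}}\label{sec:pfdistinct}

Let $G'\in\G_K$ have the same cross moments as $G$ up to order $2K$. The $j$-th tensor powers of $r$ pairwise non-collinear vectors are linearly independent for $j\geq r-1$, as one sees by testing against products of linear forms. Recall also that $\Phi^{(j+1)}(c)=\phi(c)\He_j(-c)$.

At most $2K$ directions occur in $G$ and $G'$. Suppose that a direction of $G$ does not occur in $G'$. By \eqref{probitmom}, the corresponding atom satisfies $\Phi^{(2K-1)}(c)=\Phi^{(2K)}(c)=0$. This is impossible, since consecutive Hermite polynomials have no common root.

So $G'$ has exactly one atom in each direction of $G$. In each direction, the numbers
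\[
y_j=\omega\,\|a\|^{j+1}\phi(c)\,\He_j(-c),\qquad K-2\le j\le K+1,
\]
are then the same for $G$ and $G'$. We use the Hermite recurrence, as is done for neural networks in \cite{ATV}:
\[
y_{j+1}=-\|a\|c\,y_j-j\|a\|^2y_{j-1},\qquad j=K-1,\,K.
\]
This is a linear system in $(\|a\|c,\|a\|^2)$. Its determinant $Ky_{K-1}^2-(K-1)y_{K-2}y_K$ is a positive multiple of $(\He_K'\He_{K-1}-\He_{K-1}'\He_K)(-c)$, which is positive by the Christoffel--Darboux formula. Thus $\|a\|$ and $c$ are determined, and then so is $\omega$. Hence $G'=G$.

For the last claim, let $c$ be a root of $\He_{2K-2}$ and let $\tau>0$ be small. Give weight $2^{2-2K}\binom{2K-1}l$ to the point $(a,c)=(e_1/2+l\tau e_2,\,c)$, for $0\le l\le2K-1$. Let $G$ collect the even $l$ and $G'$ the odd $l$. By \eqref{probitmom}, their cross moments agree up to order $2K-2$, and both vanish at order $2K-1$. \qed

\subsection{Proof of Theorem \ref{thm:normal}}\label{sec:pfnormal}

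Fit the first $N$ empirical moments by least squares over the model. The difference $\nu$ between the estimated and the true mixing distributions satisfies $\E\,[\nu]\lesssim n^{-1/2}$. Proposition \ref{prop:inverse}(b) gives the upper bound.

Take $\Gamma,\Gamma'$ from Proposition \ref{prop:construct} with $i=0$ and $\varepsilon=\varepsilon_0$, translated so that $m$ has mean zero under both. Let $f=\int\phi_{m,1+s}\,d\Gamma$ and $\tilde f=\int\phi_{m,1+s}\,d\Gamma'$. Their moments agree up to order $N-1=4K-3$, which is the first claim.

We finish with the $\chi^2$ computation of \cite{WY}. By Jensen's inequality $f\gtrsim\phi$. Moreover $f-\tilde f=\phi\sum_{j\geq N}u_j\He_j$, where $u_j=u_j(\Gamma-\Gamma')$ satisfies $|u_j|\le(CL)^j(j!)^{-1/2}$. For small $L$, the $\chi^2$ divergence is thus $\lesssim\sum_jj!\,u_j^2\lesssim L^{2N}$. Le Cam's method with $L$ a small multiple of $n^{-1/(2N)}$ gives the lower bound. \qed

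\end{document}
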